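\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\lo}{\underline{T}}
\newcommand{\up}{\overline{T}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\len}{\mathrm{len}}

\title{Exact Enumeration of Bilevel Feasible Paths\\ for the Network Pricing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the enumeration of the bilevel feasible paths of the network pricing problem, which are the paths that are shortest for some choice of tolls. The algorithm of Bui, Gendron, and Carvalho returns a superset of these paths, and this superset can be exponentially too large. We list exactly the bilevel feasible paths, in order of cost, with delay $O(n(m+n\log n))$ on a graph with $n$ nodes and $m$ arcs. Ties and bounds on the tolls are allowed. For several commodities, we list the first $N$ combinations of simultaneously shortest paths in time $N^2$ times a polynomial in the input size. The exponent 2 cannot be lowered, even for two commodities, unless circuit satisfiability admits an exponential speedup, which would refute the Strong Exponential Time Hypothesis. Finally, if the tolls are unrestricted in sign, deciding whether a second bilevel feasible path exists is NP-complete.
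\end{abstract}

\section{Introduction}
In the network pricing problem (NPP), a leader owns some arcs of a network and charges tolls on them. Each follower, or commodity, then travels on a cheapest path between its origin and its destination, and the leader wants to collect as much as possible. Many paths are never chosen, whatever the tolls are. The others are called bilevel feasible. They are the input of path-based formulations and of path-based preprocessing, so they must be listed before these methods can start. Their number may be exponential, and the natural goal is therefore \emph{polynomial delay}: a polynomial bound on the time before the first output, between two outputs, and after the last one.

\subsection{Related Literature}
The NPP goes back to Labb\'e et al.~\cite{labbe}, and Roch et al.~\cite{roch} showed that one commodity suffices for NP-hardness. Bouhtou et al.~\cite{bouhtou} generate paths and then filter them with a dominance rule. Didi-Biha et al.~\cite{didibiha} adapt the ranking procedure of Lawler~\cite{lawler}, with subproblems that need a linear solver. Bui et al.~\cite{catalog} replace the solver by shortest path computations. They prove that, if the bilevel feasible paths have distinct initial costs, then all of them appear in the output \cite[Theorem~9]{catalog}. Other paths appear as well, and their number is not bounded there. Combinations of paths, one per commodity, are enumerated in the exact method of Brotcorne et al.~\cite{brotcorne}. Bui et al.~\cite{asymmetry} introduced strong bilevel feasibility and solved the NPP in polynomial time for a fixed number of tolled arcs.

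The same paths occur in networks with interval costs, where they are called weak~\cite{karasan}. Masing et al.~\cite{masing} compute all of them, or a minimum subset covering all scenarios, with a label-setting algorithm. It lists the paths from the origin to \emph{every} node, and these can be exponentially more numerous than the paths to the destination (Example~\ref{ex:gap}). Joswig and Schr\"oter~\cite{joswig} enumerate whole parametric shortest path trees. Catanzaro et al.~\cite{catanzaro} and Hamonic et al.~\cite{hamonic} decide whether a given arc can be the first arc of a shortest path to a given node. The two-color Dijkstra search of~\cite{hamonic}, in which lower costs race against upper costs, is the closest precursor of our subroutine. Testing whether a prefix can be completed is also how Uno and Satoh~\cite{uno} list chordless paths. To our knowledge, no earlier algorithm lists the bilevel feasible paths of one commodity in time polynomial in their number and the input size.

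\subsection{Contribution and Paper Organization}
In the first part of this work, we strengthen the enumeration theorem of~\cite{catalog}. Our algorithm outputs the bilevel feasible paths and nothing else, sorted by cost, with polynomial delay (Theorem~\ref{thm:main}). It needs no assumption on ties and accepts lower and upper bounds on the tolls. In the setting of~\cite{catalog}, it uses the same branching rule, with two runs of Dijkstra's algorithm per subproblem instead of one. The reason this is enough is that a prefix imposes a deadline on every node, and a cheapest continuation that meets the deadlines is automatically bilevel feasible.

The second part concerns several commodities, whose paths must be shortest under the same tolls. We show that $N$ such combinations can be listed in time quadratic in $N$ (Theorem~\ref{thm:upper}). We also show that a subquadratic algorithm for two commodities would beat exhaustive search for the satisfiability of arbitrary Boolean circuits by an exponential factor (Theorem~\ref{thm:lower}). Under the Strong Exponential Time Hypothesis (SETH), the best exponent of $N$ is thus 1 for one commodity and 2 for any larger number.

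In the last part, we show that with tolls of unrestricted sign, even one commodity admits no output-polynomial enumeration unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:negative}).

Section~\ref{sec:npp} fixes the notation and characterizes bilevel feasibility. The three parts occupy Sections~\ref{sec:enum}, \ref{sec:multi}, and~\ref{sec:negative}.

\section{The Network Pricing Problem}\label{sec:npp}
We state the problem in Section~\ref{sec:form}. In Section~\ref{sec:bf}, we express bilevel feasibility as the absence of shortcuts.

\subsection{Problem Formulation}\label{sec:form}
Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, possibly parallel. The arcs are divided into tolled arcs $A_1$ and toll-free arcs $A_2$, and arc $a$ has initial cost $c_a>0$. The leader selects a vector $T$ in
\[
\TT=\{T\in\mathbb{R}^{A_1} : \lo_a\le T_a\le\up_a \text{ for all } a\in A_1\},
\qquad -c_a<\lo_a<\up_a\le\infty .
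\]
A tolled arc then costs $c_a+T_a$. The \emph{standard bounds}, used in~\cite{catalog}, are $\lo=0$ and $\up=\infty$. A commodity $k\in K$ has a demand $\eta^k>0$ and distinct endpoints $o^k,d^k$, which are joined by at least one toll-free path. A path from $o^k$ to $d^k$ is \emph{optimal} for $T$ if it has minimum cost. Writing $T(p)$ for the sum of the tolls on $p$, the problem is
\[
(\text{NPP})\qquad \max\Big\{\sum_{k\in K}\eta^k\,T(p^k) \;:\; T\in\TT,\ p^k \text{ is optimal for } T \text{ for all } k\in K\Big\}.
\]

Paths are elementary, while walks may repeat nodes. The lowest and highest costs of an arc are denoted by $\ell_a$ and $u_a$. Thus $\ell_a=c_a+\lo_a>0$ and $u_a=c_a+\up_a$ on $A_1$, and $\ell_a=u_a=c_a$ on $A_2$. Let $\delta(x,y)\in[0,\infty]$ be the distance from $x$ to $y$ for the costs $u$. The subpath of $p$ from $x$ to $y$ is $p[x,y]$, and $\ell_p(x)$ is the $\ell$-cost of $p$ from its first node to $x$.

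All data are rational. Explicit time bounds count arithmetic operations, and $\poly$ stands for a polynomial in the input size. Until Section~\ref{sec:multi}, we fix one commodity and write $o,d$ for its endpoints.

\subsection{Bilevel Feasibility}\label{sec:bf}
\begin{definition}
The \emph{region} of an $o$--$d$ path $p$ is the polyhedron $\Theta(p)=\{T\in\TT : p \text{ is optimal for } T\}$. The path is \emph{bilevel feasible} if its region is nonempty, and \emph{strongly bilevel feasible} if its region has a nonempty interior. Two $o$--$d$ paths are \emph{equivalent} if they have the same tolled arcs.
\end{definition}

We borrow the second term from~\cite{asymmetry}. The costs of two equivalent paths differ by a constant. If both are bilevel feasible, this constant is zero and their regions coincide. If $q$ is not equivalent to $p$, the difference is a nonconstant affine function of $T$, so $q$ is strictly more expensive than $p$ in the interior of $\Theta(p)$. The regions with nonempty interior cover $\TT$, because their union is closed and the other regions lie in finitely many hyperplanes. Hence, one strongly bilevel feasible path per equivalence class gives a smallest set that contains an optimal path for every $T$. Such a set is called essential in~\cite{masing}.

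\begin{lemma}\label{lem:shrink}
For all sufficiently small $\eps>0$, a path is strongly bilevel feasible if and only if it is bilevel feasible for the bounds $\lo_a+\eps$ and $\up_a-\eps$.
\end{lemma}
\begin{proof}
An interior point of $\Theta(p)$ satisfies the new bounds when $\eps$ is small, and there are finitely many paths. Conversely, let $p$ be optimal for some $T$ within the new bounds. It stays optimal if each toll on $p$ decreases, and each other toll increases, by any amount in $[0,\eps]$. Thus $\Theta(p)$ contains a cube.
\end{proof}

We call a path $p$, with any endpoints, \emph{shortcut-free} if
\begin{equation}\label{eq:sf}
\ell(p[x,y])\le\delta(x,y)\qquad\text{whenever $x$ precedes $y$ on $p$.}
\end{equation}
For an $o$--$d$ path $p$, let $T^p_a=\lo_a$ on $p$ and $T^p_a=\min\{\up_a,\lo_a+\ell(p)\}$ elsewhere. The next lemma restates the known fact that a path only needs to be tested under the tolls most favorable to it \cite{karasan,catalog,masing}.

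\begin{lemma}\label{lem:sf}
An $o$--$d$ path $p$ is bilevel feasible if and only if it is shortcut-free. In that case, it is optimal for $T^p$.
\end{lemma}
\begin{proof}
If $p$ is shortest for arc costs $w$ with $\ell\le w\le u$, then so are its subpaths, and $\ell(p[x,y])\le w(p[x,y])\le\delta(x,y)$.

Conversely, assume \eqref{eq:sf}. Let $w$ be the arc costs under $T^p$, so that $w(p)=\ell(p)$, and let $q$ be any $o$--$d$ path. If $q$ uses an arc $a\notin p$ with $w_a<u_a$, then $w(q)\ge w_a>\ell(p)$. Otherwise, cut $q$ at all nodes of $p$. A piece from $x$ to $y$ is either an arc of $p$, or it has no arc of $p$ and costs at least $\delta(x,y)$. In both cases, it costs at least $\ell_p(y)-\ell_p(x)$; this is trivial if $y$ precedes $x$ on $p$. Summing over the pieces gives $w(q)\ge\ell(p)$.
\end{proof}

\section{Path Enumeration}\label{sec:enum}
This section first shows how to find a cheapest bilevel feasible path with a given prefix. We then use this subroutine inside Lawler's procedure.

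\subsection{Deadlines}
A \emph{subproblem} $(r,R)$ consists of a shortcut-free path $r$ from $o$ to some node $v$ and a set $R$ of excluded arcs. Let $F(r,R)$ be the set of bilevel feasible paths that begin with $r$ and use no arc of $R$ afterwards. The \emph{deadline} of a node $z$ is
\[
D(z)=\min_{x\in r}\{\ell_r(x)+\delta(x,z)\},
\]
where $x$ ranges over the nodes of $r$. By the triangle inequality and \eqref{eq:sf},
\begin{equation}\label{eq:D}
D(y)\le D(z)+u_a\ \text{ for } a=(z,y)\in A,\qquad D(x)=\ell_r(x)\ \text{ for } x\in r.
\end{equation}

Consider a walk that leaves $v$ at time $\ell(r)$ and spends time $\ell_a$ on each arc $a$. We call it \emph{punctual} if it avoids $R$ and reaches each of its nodes no later than the deadline of that node. Let $E(z)$ be the earliest arrival time of a punctual walk at $z$, or $\infty$ if there is none. The subproblem is \emph{valid} if
\begin{equation}\label{eq:valid}
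E(z)\ge D(z)\qquad\text{for the tail $z$ of every arc in $R$.}
\end{equation}

One run of Dijkstra's algorithm, started from all nodes of $r$, computes $D$. Since arriving earlier never causes a later deadline to be missed, $E$ is computed by a second run, from $v$, that discards every label exceeding its deadline. If $E(d)<\infty$, this run gives a punctual path from $v$ to $d$ that reaches each of its nodes $z$ at time $E(z)$. The subroutine $\textsc{Extend}(r,R)$ returns $r$ followed by this path, and fails if $E(d)=\infty$. It takes $O(m+n\log n)$ time~\cite{fredman}.

The deadlines only account for shortcuts that start on $r$. The following lemma shows that no other shortcut can appear.

\begin{lemma}\label{lem:extend}
Let $(r,R)$ be a valid subproblem.
\begin{enumerate}
\item[(a)] Every $q\in F(r,R)$ satisfies $\ell_q(z)\ge E(z)$ at all nodes $z$ of $q[v,d]$.
\item[(b)] If $\textsc{Extend}(r,R)$ returns $p$, then $p\in F(r,R)$.
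\end{enumerate}
Consequently, $\textsc{Extend}(r,R)$ fails if $F(r,R)$ is empty, and otherwise returns a member of $F(r,R)$ of minimum $\ell$-cost.
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:sf}, $\ell_q(z)\le\ell_r(x)+\delta(x,z)$ for all $x$ on $r$ and $z$ on $q[v,d]$. Hence $q[v,d]$ is punctual.

(b) After leaving $v$, a punctual walk cannot visit a node $x$ of $r$, since it would arrive later than $\ell(r)\ge D(x)$. So $p$ is a path. Put $\lambda(z)=\min\{D(z),E(z)\}$. We claim that
\begin{equation}\label{eq:pot}
\lambda(y)\le\lambda(z)+u_a\qquad\text{for every arc } a=(z,y).
\end{equation}
If $\lambda(z)=D(z)$, this follows from \eqref{eq:D}. Otherwise $\lambda(z)=E(z)<D(z)$, and $a\notin R$ by \eqref{eq:valid}. Append $a$ to an earliest punctual walk to $z$. If the result is punctual, then $E(y)\le E(z)+\ell_a$. If it is not, then $D(y)<E(z)+\ell_a$. Both cases give \eqref{eq:pot}, because $\ell_a\le u_a$.

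On $r$ we have $\ell_p=D\le E$, and on $p[v,d]$ we have $\ell_p=E\le D$. So $\lambda=\ell_p$ on all of $p$. For $x$ before $y$ on $p$, summing \eqref{eq:pot} along any path from $x$ to $y$ gives
\[
\ell(p[x,y])=\lambda(y)-\lambda(x)\le\delta(x,y).
\]
By Lemma~\ref{lem:sf}, $p$ is bilevel feasible. The last statement follows from (a) with $z=d$, since $\ell(p)=E(d)$.
\end{proof}

\subsection{Enumeration Algorithm}
We branch on a set of arcs $B$, and we call $p\cap B$ the \emph{trace} of a path $p$. We will take $B=A$ to list all bilevel feasible paths, and $B=A_1$ to list one strongly bilevel feasible path per class. In both cases, the following condition will hold without any restriction on the instance.

\begin{assumption}\label{as:B}
The set $B$ contains $A_1$. If two paths have the same endpoints and the same $\ell$-cost, and one of them avoids $B$, then so does the other.
\end{assumption}

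Algorithm~\ref{alg:enum} gives the procedure. For $B=A_1$, its branching rule is that of~\cite{catalog}.

\begin{algorithm}[h]
\caption{Exact path enumeration}\label{alg:enum}
\textbf{Input}: The graph $G$, the endpoints $o,d$, the costs $\ell,u$, the set $B$.

\textbf{Output}: One bilevel feasible path for each trace of such a path.
\begin{algorithmic}
\STATE $r\gets$ the path consisting of the node $o$
\STATE $C\gets\{(r,\varnothing,\textsc{Extend}(r,\varnothing))\}$
\WHILE{$C\neq\varnothing$}
\STATE Extract from $C$ a triple $(r,R,p)$ with minimum $\ell(p)$, and output $p$
\STATE Let $a_1,\dots,a_h$ be the arcs of $B$ that $p$ uses after $r$, in this order
\STATE $r_1\gets r$, and $r_{i+1}\gets$ the prefix of $p$ ending with $a_i$, for $i=1,\dots,h$
\FOR{$i$ from 1 to $h$}
\STATE $R_i\gets R\cup\{a_i\}$
\STATE If $\textsc{Extend}(r_i,R_i)$ returns a path $q$, add $(r_i,R_i,q)$ to $C$
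\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

In the next two lemmas, we consider an iteration in which $(r,R)$ is valid.

\begin{lemma}\label{lem:valid}
The subproblems $(r_i,R_i)$, $1\le i\le h$, are valid.
\end{lemma}
\begin{proof}
The path $r_i$ is shortcut-free because $p$ is. Let $D_i$ and $E_i$ be the deadlines and arrival times of $(r_i,R_i)$. Since $r_i$ extends $r$, we have $D_i\le D$. A punctual walk for $(r_i,R_i)$, preceded by the part of $r_i$ after $r$, is therefore punctual for $(r,R)$. Hence $E_i\ge E$, and \eqref{eq:valid} remains true for the arcs of $R$.

Let $y$ be the tail of $a_i$. The part of $p$ between the end of $r_i$ and $y$ avoids $B$, so it is toll-free. Thus $D_i(y)\le\ell_p(y)=E(y)\le E_i(y)$.
\end{proof}

\begin{lemma}\label{lem:partition}
Each $F(r_i,R_i)$ is contained in $F(r,R)$. The trace of $p$ occurs in none of these $h$ sets, and every other trace occurring in $F(r,R)$ occurs in exactly one of them.
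\end{lemma}
\begin{proof}
The inclusion holds because $p$ avoids $R$ after $r$. A path of $F(r_i,R_i)$ contains $a_1,\dots,a_{i-1}$ but not $a_i$. So its trace differs from that of $p$ and determines $i$.

Now fix a trace occurring in $F(r,R)$, other than that of $p$. Among the paths of $F(r,R)$ with this trace, choose $q$ that begins with $r_i$ for the largest possible $i\le h+1$. If $i\le h$ and $a_i\notin q$, then $q\in F(r_i,R_i)$ and we are done.

Suppose otherwise. Let $x$ be the end of $r_i$. Let $y$ be the tail of $a_i$ if $i\le h$, and $y=d$ if $i=h+1$. Then $y$ lies on $q[x,d]$, and $p[x,y]$ avoids $B$. Since $q$ is shortcut-free,
\[
\ell(q[x,y])\le\delta(x,y)\le\ell(p[x,y]).
\]
On the other hand, $\ell_q(x)=\ell_p(x)$, and $\ell_q(y)\ge E(y)=\ell_p(y)$ by Lemma~\ref{lem:extend}(a). The two subpaths thus have the same $\ell$-cost, and $q[x,y]$ avoids $B$ by Assumption~\ref{as:B}.

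Replace $q[x,y]$ by $p[x,y]$. The resulting walk has the same trace as $q$ and the same cost for every $T$. It is a shortest walk for some $T$, hence a path because all costs are positive, and it belongs to $F(r,R)$. If $i\le h$, it begins with $r_{i+1}$, against the choice of $q$. If $i=h+1$, it equals $p$, against the choice of the trace.
\end{proof}

\begin{theorem}\label{thm:main}
For every commodity and all toll bounds, each of the following can be listed without repetition, in nondecreasing order of $\ell$-cost, with delay $O(n(m+n\log n))$:
\begin{enumerate}
\item[(a)] exactly the bilevel feasible paths;
\item[(b)] exactly one path from each equivalence class of strongly bilevel feasible paths.
\end{enumerate}
In (b), the delay after a path with $h$ tolled arcs is $O((h+1)(m+n\log n))$. If the order is not required, the same delays are achieved in polynomial space.
\end{theorem}
\begin{proof}
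Suppose first that Assumption~\ref{as:B} holds. The initial subproblem is valid because $R=\varnothing$, so all subproblems are valid by Lemma~\ref{lem:valid}. By Lemmas~\ref{lem:extend} and~\ref{lem:partition}, every output is bilevel feasible, and the following invariant holds between iterations: each trace of a bilevel feasible path either has been output once and occurs in no subproblem of $C$, or has not been output and occurs in exactly one. Hence, the algorithm outputs each trace exactly once and stops. The paths added in an iteration belong to $F(r,R)$, so they cost at least $\ell(p)$. This gives the order.

For (a), take $B=A$. Assumption~\ref{as:B} holds because only paths without arcs avoid $B$, and a path is determined by its trace. For (b), take $B=A_1$ and use the bounds of Lemma~\ref{lem:shrink}. For small $\eps$, two paths of equal modified $\ell$-cost have equally many tolled arcs, so Assumption~\ref{as:B} holds again. We keep $\eps$ symbolic and compare numbers $\alpha+\beta\eps$ lexicographically. The output is then also sorted by the original $\ell$-cost.

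An iteration calls \textsc{Extend} at most $h<n$ times. We store $C$ in a binary heap. It holds at most $2^m$ triples, so each heap operation takes $O(m)$ time. This proves the delays.

The invariant does not depend on which triple is extracted, so $C$ may be a stack instead. The set $R$ grows strictly from a subproblem to its children. The search therefore has depth at most $m$, and the stack holds $O(nm)$ triples.
\end{proof}

In the setting of~\cite{catalog}, the two lists coincide. Indeed, with standard bounds, a path that ties with a bilevel feasible path $p$ under $T^p$ is bilevel feasible and has the same initial cost. If these costs are distinct, then $p$ is the only optimal path for $T^p$, and for all nearby tolls.

The hybrid model of~\cite{catalog} compares the number of paths of a commodity with a breakpoint $N$. By Theorem~\ref{thm:main}, this comparison can be made for the true number of bilevel feasible paths in $O(Nn(m+n\log n))$ time. Yen's algorithm~\cite{yen} has the same bound for ranking ordinary paths, which is the special case where all arcs are tolled except one expensive arc $(o,d)$.

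\begin{example}\label{ex:gap}
We enlarge \cite[Example~10]{catalog}. Take standard bounds, tolled arcs $(o,v_1)$, $(v_1,v_2)$, $(v_2,d)$ of cost 1, and toll-free arcs $(v_1,d)$, $(o,d)$, $(v_2,w_0)$, $(w_h,d)$ of costs 3, 10, 2, 2. For $i=1,\dots,h$, join $w_{i-1}$ to $w_i$ by two tolled arcs of costs $2^{-i}$ and $2^{1-i}$. Each of the $2^h$ paths through $w_0$ has the shortcut $(v_1,d)$. So only three paths are bilevel feasible, with costs 3, 4, and 10.

The algorithm of~\cite{catalog} creates a subproblem with prefix $o-v_1-v_2$ and excluded arc $(v_2,d)$. This subproblem and its descendants produce all $2^h$ paths through $w_0$. They cost less than 8, so they are output before the toll-free path stops the algorithm. Moreover, all $2^h$ paths from $o$ to $w_h$ are shortcut-free, so a method that treats all destinations must list them too. Algorithm~\ref{alg:enum} stops after three iterations.
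\end{example}

\section{Enumeration for Multi-Commodity Problems}\label{sec:multi}
Paths that are bilevel feasible separately may not be optimal for the same tolls. In Section~\ref{sec:upper}, we enumerate the combinations that are. In Section~\ref{sec:lower}, we prove a matching conditional lower bound.

\begin{definition}
Let $K=\{1,\dots,|K|\}$. A \emph{partial composition} is a tuple $(p^1,\dots,p^j)$ in which $p^k$ is an $o^k$--$d^k$ path. It is a \emph{composition} if $j=|K|$. Its region is $\bigcap_k\Theta(p^k)$. It is \emph{bilevel feasible} if this region is nonempty, and \emph{strongly bilevel feasible} if this region has a nonempty interior. Equivalence is defined componentwise.
\end{definition}

\subsection{A Quadratic Algorithm}\label{sec:upper}
We treat two versions together. In the plain version, ``feasible'' means bilevel feasible. In the strong version, it means strongly bilevel feasible, and equivalent feasible objects are identified. Let $P^k$ be the set of feasible paths of commodity $k$.

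\begin{lemma}\label{lem:complete}
The following hold in both versions.
\begin{enumerate}
\item[(a)] Feasibility of a partial composition can be tested in polynomial time.
\item[(b)] Every feasible partial composition extends to a feasible composition.
\item[(c)] There is a polynomial-time computable map $\kappa$ that sends each $k\in K$ and $p\in P^k$ to a feasible composition whose $k$-th component is $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The path $p^k$ is optimal for $T$ if and only if there are potentials $\lambda^k$ such that $\lambda^k_y-\lambda^k_x$ is at most the cost of each arc $(x,y)$, with equality on $p^k$. These constraints are linear in $(T,\lambda^k)$, which settles the plain version. Next, $p^k$ is optimal on the whole cube with center $T$ and radius $\theta$ if and only if it is optimal at the corner where its own tolls are raised by $\theta$ and all others are lowered by $\theta$. So a linear program finds the largest $\theta\le1$ for which the region contains such a cube, and we test whether $\theta>0$.

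(b) The regions of the next commodity are finitely many polyhedra that cover $\TT$. One of them meets the current region, and one of them does so in a full-dimensional set if the current region is full-dimensional.

(c) In the plain version, add to $p$ shortest paths of the other commodities under $T^p$, with a fixed rule for ties.

In the strong version, $T^p$ depends only on the class of $p$. We claim that under $T^p$, a path $q$ not equivalent to $p$ is strictly more expensive than $p$. This is clear if $q$ has an arc outside $p$ whose toll is below its upper bound, as that arc costs more than $\ell(p)$. Otherwise, the cost of $q$ minus the cost of $p$ is maximized over $\TT$ at $T^p$, and it is positive in the interior of $\Theta(p)$. This proves the claim.

Now change the $i$-th coordinate of $T^p$ by $+\eps^i$ if the arc is on $p$, and by $-\eps^i$ if not. For small $\eps$, the new point is interior to $\TT$, the path $p$ is still optimal, and two paths of a commodity can tie only if they are equivalent. The optimal paths at this point therefore form a strongly bilevel feasible composition, unique up to equivalence. Dijkstra's algorithm finds it with $\eps$ kept symbolic.
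\end{proof}

\begin{theorem}\label{thm:upper}
For any number of commodities and all toll bounds, the bilevel feasible compositions can be listed without repetition and in polynomial space so that, for every $N\ge1$, the algorithm has produced $N$ outputs or has stopped within time $N^2\cdot\poly$. The same holds for the strongly bilevel feasible compositions, with one output per equivalence class.
\end{theorem}
\begin{proof}
Call $k$ an \emph{anchor} of a feasible composition $(p^1,\dots,p^{|K|})$ if this composition equals $\kappa(k,p^k)$. Anchors can be found in polynomial time. Whenever we run through $P^k$, we generate it anew with the polynomial-space algorithm of Theorem~\ref{thm:main}.

In the first phase, for $k=1,\dots,|K|$ and each $p\in P^k$, we output $\kappa(k,p)$ if $k$ is its smallest anchor. This lists once every composition that has an anchor. In the second phase, we search the tree of feasible partial compositions depth first. The children of a node at depth $k-1$ are found by testing all paths of $P^k$. We output the compositions that have no anchor. Thus every feasible composition is output exactly once, and the space is polynomial.

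The work per generated path is polynomial. Consider a moment at which fewer than $N$ compositions have been output. For each pair $(k,p)$ already handled in the first phase, $\kappa(k,p)$ has been output, and a composition arises from at most $|K|$ pairs. So the first phase has generated at most $|K|N$ paths. If it is over, this shows that $\sum_k|P^k|\le|K|N$. In the second phase, by Lemma~\ref{lem:complete}(b), every finished node has a descendant that has been output in one of the phases. Counting the current branch, at most $N$ nodes have been entered at each depth. The second phase has therefore generated at most $N\sum_k|P^k|\le|K|N^2$ paths.
\end{proof}

That strongly bilevel feasible compositions suffice to solve the NPP is an idea of~\cite{asymmetry}. Together with Theorem~\ref{thm:upper}, it gives a bound in terms of their actual number.

\begin{corollary}
With standard bounds, the NPP can be solved in time $N^2\cdot\poly$ and polynomial space, where $N$ is the number of classes of strongly bilevel feasible compositions.
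\end{corollary}
\begin{proof}
For each listed composition, maximize the revenue over its region by linear programming. Each of these programs gives a feasible solution of the NPP. Conversely, take any $T\ge0$. For small $\theta>0$, a path that is optimal for $(1-\theta)T$ is optimal for $T$ and pays the largest toll among the paths optimal for $T$. Some listed region contains $(1-\theta)T$, since the full-dimensional regions cover $\TT$. Its program attains at least the best revenue available with $T$.
\end{proof}

\subsection{Lower Bound for Two Commodities}\label{sec:lower}
We now reduce circuit satisfiability to the enumeration of compositions. As in Williams~\cite{williams}, we split the inputs into two halves. Each commodity selects values for one half, and the tolls evaluate the circuit. The construction is in the spirit of the classical simulations of circuits by linear programs~\cite{dobkin} and of linear programs by two-commodity flows~\cite{itai}. The additional difficulty is that an unsatisfiable circuit must yield few compositions.

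\paragraph{Clauses.}
Consider a circuit with input sets $X$ and $Y$, where $|X|=|Y|=\nu\ge1$, and NAND gates $g_1,\dots,g_\gamma$ in topological order, with output $g_\gamma$. Inputs and gates are regarded as variables. A gate $g$ with arguments $b,b'$ gives the clauses $(b\vee g)$, $(b'\vee g)$, and $(\neg b\vee\neg b'\vee\neg g)$. Each $y\in Y$ gives two \emph{switch clauses} $(y)$ and $(\neg y)$. The last clause is $(g_\gamma)$. Call all these clauses $C_1,\dots,C_\mu$, and set $n_0=U_0=0$ and, for $1\le j\le\mu$,
\[
n_j=|C_1|+\dots+|C_j|,\qquad \Delta=n_\mu+1,\qquad W=3^{\gamma+1}\Delta,\qquad U_j=(n_j-1)W .
\]

\paragraph{Network.}
We first give each arc an integer \emph{length}, from which its cost will be derived. A \emph{cell} is a path of three arcs, of lengths $2,0,2$. Its middle arc is tolled and is labeled with a literal. The network has no other tolled arcs, and the bounds are standard. The \emph{ladder} of $X$ consists of $\nu$ stages in series, one for each $x\in X$. A stage is made of two parallel cells, labeled $x$ and $\neg x$. The ladder of $Y$ is built in the same way on new nodes, and it leads from $o^2$ to $d^2$.

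Let $M_0$ be the ladder of $X$. For $j=1,\dots,\mu$, we obtain $M_j$ from $M_{j-1}$ by adding cells in series: one for each literal of $C_j$ and, if $j>1$, one for the negation of each literal of $C_{j-1}$. Cells with negative labels are added at the beginning, and cells with positive labels at the end. Thus $M_j$ consists of $M_0$, of $n_{j-1}$ pairs of cells with complementary labels, and of one cell for each literal of $C_j$. Let $s_j$ and $t_j$ be its first and last nodes. We call $M_\mu$ the \emph{main line} and put $o^1=s_\mu$ and $d^1=t_\mu$.

Each node $z$ has a position $\pos(z)$, which increases by the arc length along the main line and along the ladder of $Y$. Both ladders extend from position $-2\nu$ to position $2\nu$. The remaining arcs are listed in Table~\ref{tab:arcs}. For each $0\le j\le\mu$, they create a \emph{bypass} from $s_j$ to $t_j$. It is a single arc, except for a switch clause, where it has three arcs and passes through a tolled arc of the ladder of $Y$.

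\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Arc & From & To & Length\\
\midrule
Bypass $j$, not a switch & $s_j$ & $t_j$ & $\pos(t_j)-\pos(s_j)$\\
Bypass $j$, switch clause $(\xi)$ & $s_j$ & tail of $a_\xi$ & $-\pos(s_j)$\\
 & head of $a_\xi$ & $t_j$ & $\pos(t_j)$\\
Entry & $o^2$ & tail of $e$ & $2\nu-1$\\
Link ($e,e'$ complementary) & head of $e$ & tail of $e'$ & $2$\\
Exit & head of $e'$ & $d^2$ & $2\nu-1$\\
Direct arc & $o^2$ & $d^2$ & $4\nu$\\
\bottomrule
\end{tabular}
\caption{Additional toll-free arcs. Here $a_\xi$ is the arc labeled $\xi$ in the ladder of $Y$, while $e$ and $e'$ range over the arcs of the main line with positive and negative labels, respectively.}
\label{tab:arcs}
\end{table}

We name the following \emph{candidate} paths. For an assignment $\alpha$ of $X$, the path $p_\alpha$ follows the main line and takes the true literals in the ladder. For $0\le j\le\mu$, the path $\hat p_j$ follows the main line but replaces $M_j$ by bypass $j$. For an assignment $\beta$ of $Y$, the path $q_\beta$ takes the true literals in the ladder of $Y$. For each link, the path $\hat q_{ee'}$ consists of an entry, $e$, the link, $e'$, and an exit. The path $\hat q_0$ is the direct arc.

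\begin{lemma}\label{lem:cand}
For each commodity, the paths of minimum length are exactly its candidates.
\end{lemma}
\begin{proof}
We give potentials whose increase along each arc is at most its length, and such that the paths made of tight arcs are the candidates.

For commodity 1, we may ignore the arcs at $o^2$ and $d^2$, since $o^2$ has no incoming arc and $d^2$ has no outgoing arc. Use the potential $\pos$ on the main line and $0$ on the ladder of $Y$. The arcs of the main line and of the bypasses are tight. The toll-free arcs of the ladder of $Y$ are slack. So are the links, because a link never leads to a larger position. Bypasses lead from negative to positive positions, and no two share an inner node. A tight path thus uses at most one bypass, and it is some $p_\alpha$ or $\hat p_j$.

For commodity 2, use $\pos$ on the ladder of $Y$. On the main line, use $-1$ at both ends of the arcs with positive labels, $+1$ at both ends of those with negative labels, and $0$ elsewhere. The ladder of $Y$, all tolled arcs, the entries, links, and exits, and the direct arc are tight. A toll-free arc of the main line has length 2 and an increase of at most 1. A toll-free arc of a bypass has length at least $2\nu$ and an increase of at most $2\nu-2$. These arcs are slack, so the tight paths are the $q_\beta$, the $\hat q_{ee'}$, and $\hat q_0$.
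\end{proof}

\paragraph{Costs.}
Let $c_a=H\cdot\len(a)+\rho_a$, where $\len(a)$ is the length of $a$. We take $\rho_a=1$, except on the last arc of each bypass, on the links, and on the direct arc. Then all $p_\alpha$ have the same cost $L_1$, and all $q_\beta$ have the same cost $L_2$. Each other candidate has exactly one exceptional arc, which lies on no other candidate. We choose the integer $\rho_a$ on that arc so that
\begin{equation}\label{eq:costs}
c(\hat p_j)=L_1+U_j+1,\qquad c(\hat q_{ee'})=L_2-W+1,\qquad c(\hat q_0)=L_2+1 .
\end{equation}
By Lemma~\ref{lem:cand}, these choices do not depend on $H$. Put $H=1+\sum_a|\rho_a|$. All costs are then positive integers of polynomial encoding length. A path that is not a candidate has a larger initial cost than the toll-free candidate $\hat p_\mu$ or $\hat q_0$ of its commodity. Hence, only candidates can be bilevel feasible.

\begin{lemma}\label{lem:circuit}
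If the circuit accepts $(\alpha,\beta)$, then $(p_\alpha,q_\beta)$ is strongly bilevel feasible. Otherwise, it is not bilevel feasible.
\end{lemma}
\begin{proof}
Give every gate the value that it takes on the input $(\alpha,\beta)$.

Suppose that the circuit accepts. Charge $W$ on every arc with a false label and $0$ on every arc with a true label. Then $q_\beta$ pays no toll, and each $\hat q_{ee'}$ pays $W$. Inside $M_j$, the path $p_\alpha$ pays at most $U_j$ if $j=0$ or if $C_j$ is satisfied. If $C_j$ is not satisfied, it is a switch clause, $p_\alpha$ pays $U_j+W$ inside $M_j$, and the bypass pays $W$. Any other choice in a ladder costs at least $W$ more. By \eqref{eq:costs}, $p_\alpha$ and $q_\beta$ are the unique optimal paths. They remain optimal for all nearby $T\ge0$, so their common region has a nonempty interior.

Conversely, suppose that $p_\alpha$ and $q_\beta$ are both optimal for some $T\ge0$. Every literal $\xi$ labels some arc of the main line; let $f(\xi)$ be the smallest toll on such an arc. Comparing $q_\beta$ with $\hat q_{ee'}$ shows that $T_e+T_{e'}\ge W-1$ for any two arcs of the main line with complementary labels. In particular,
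\begin{equation}\label{eq:pair}
f(\xi)+f(\neg\xi)\ge W-1 .
\end{equation}
Comparing $q_\beta$ with $\hat q_0$ gives $T(q_\beta)\le1$. Call a clause \emph{active} unless it is a switch clause that $\beta$ falsifies. The bypass of an active clause $C_j$ carries a toll of at most 1. Comparing $p_\alpha$ with $\hat p_j$, we see that $p_\alpha$ pays at most $U_j+2$ inside $M_j$. The $n_{j-1}$ complementary pairs account for at least $n_{j-1}(W-1)$ of this amount, so
\[
\sum_{\xi\in C_j}f(\xi)\le(|C_j|-1)W+n_{j-1}+2 .
\]
Apply \eqref{eq:pair} to all literals of $C_j$ but one. Since $n_{j-1}+2+|C_j|-1\le\Delta$, we obtain
\begin{equation}\label{eq:prop}
f(\xi)\le\Delta+\sum_{\xi'\in C_j\setminus\{\xi\}}f(\neg\xi')\qquad\text{for every active $C_j$ and } \xi\in C_j .
\end{equation}

The true literal of each input satisfies $f\le\Delta$. For $X$, this follows by comparing $p_\alpha$ with $\hat p_0$. For $Y$, it is \eqref{eq:prop} for the active switch clause. By induction on $i$, the true literal of $g_i$ satisfies $f\le3^i\Delta$. Indeed, it belongs to a clause of $g_i$ whose other literals, at most two, are false literals of earlier variables. So \eqref{eq:prop} bounds its value by $\Delta+2\cdot3^{i-1}\Delta\le3^i\Delta$.

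The last clause gives $f(g_\gamma)\le\Delta$. If $g_\gamma$ were false, we would get $f(g_\gamma)+f(\neg g_\gamma)\le(1+3^\gamma)\Delta<W-1$, contradicting \eqref{eq:pair}. Therefore, the circuit accepts.
\end{proof}

SETH~\cite{ip} asserts that there is no $\sigma<1$ such that, for every $k$, $k$-SAT with $v$ variables can be solved in time $O(2^{\sigma v})$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$. Suppose that the bilevel feasible compositions of every instance with two commodities and standard bounds can be listed in total time $N^{2-\eps}\cdot\poly$, where $N$ is their number. Then the satisfiability of a Boolean circuit with $v$ inputs can be decided in time $2^{(1-\eps/2)v}$ times a polynomial in its size, and SETH is false. The same holds for listing the classes of strongly bilevel feasible compositions. In particular, under SETH, neither problem can be solved with polynomial delay.
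\end{theorem}
\begin{proof}
Rewrite the circuit with NAND gates, add an unused input if $v$ is odd, and build the instance above with $\nu=\lceil v/2\rceil$. Let $Q$ be the number of candidates other than the $p_\alpha$ and the $q_\beta$. It is polynomial in the size of the circuit. If the circuit is unsatisfiable, then by Lemma~\ref{lem:circuit} every bilevel feasible composition contains one of these $Q$ paths. In that case, $N\le N_0:=Q2^\nu+Q^2$.

Run the enumeration for the time that it is allowed on an instance of this size with $N_0$ solutions. If it has not stopped, the circuit is satisfiable. If it has stopped, Lemma~\ref{lem:circuit} shows that the circuit is satisfiable exactly when some pair $(p_\alpha,q_\beta)$ was output. This also holds in the strong version, because no other candidate is equivalent to $p_\alpha$ or $q_\beta$. The total time is $2^{(2-\eps)\nu}\cdot\poly$. An algorithm with polynomial delay would satisfy the hypothesis with $\eps=1$.
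\end{proof}

\section{Negative Tolls}\label{sec:negative}
So far, tolls could be negative as long as $\ell_a>0$. Theorems~\ref{thm:main} and~\ref{thm:upper} extend, after polynomial preprocessing, to the case where every \emph{cycle} has a positive $\ell$-cost. To see this, choose $\theta>0$ below the minimum mean $\ell$-cost of a cycle. The costs $\ell_a-\theta$ have no negative cycle, so there are potentials for which all reduced costs of $\ell$ are at least $\theta$. Passing to reduced costs shifts all paths of a commodity by the same constant.

We now remove the bounds altogether. A vector $T\in\mathbb{R}^{A_1}$ is allowed whenever it creates no negative cycle, and a path is bilevel feasible if it is optimal for some allowed $T$. The reduction below uses one tolled arc per literal, as in Roch et al.~\cite{roch}, but it detects inconsistent choices by negative cycles.

\begin{theorem}\label{thm:negative}
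With one commodity and tolls of unrestricted sign, it is NP-complete to decide whether there is a bilevel feasible path other than a given one. Unless $\mathrm{P}=\mathrm{NP}$, these paths cannot be listed in time polynomial in their number and the input size.
\end{theorem}
\begin{proof}
A path is verified by the linear system in the proof of Lemma~\ref{lem:complete}(a), whose potentials also exclude negative cycles. So the problem is in NP.

Take a CNF formula with clauses $C_1,\dots,C_\mu$. Create nodes $o,v_0,\dots,v_\mu=d$ and toll-free arcs $(o,v_0)$ and $(o,d)$ of costs 2 and 3. For each literal of $C_j$, add a \emph{branch} $v_{j-1}-s-t-v_j$ on two new nodes. Its middle arc is tolled and has initial cost 1, and its other arcs are toll-free and cost 2. Add also a toll-free \emph{return arc} $(t,s)$ of cost 4. For every two complementary literals in different clauses, add a toll-free \emph{conflict arc} of cost 2 from the node $t$ of the later one to the node $s$ of the earlier one. The arc $(o,d)$ is optimal when all tolls are large, and it is the given path.

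Consider the first return or conflict arc on an $o$--$d$ path, if there is one, and say that it leaves a branch of $C_j$. A return arc repeats a node at once. After a conflict arc, $d$ can only be reached by repeating $v_{j-1}$. So no such arc is used, and every path other than $(o,d)$ selects one branch per clause.

Suppose that such a path $p$ is optimal for an allowed $T$. Because of the return arcs, every tolled arc costs at least $-4$, and every branch has a nonnegative cost. Comparing $p$ with $(o,d)$ shows that its branches cost at most 1 in total. If two of them had complementary literals, their conflict arc and the part of $p$ between its ends would form a cycle of cost at most $2+(1-2-2)<0$. Hence, the selected literals are consistent, and the formula is satisfiable.

Conversely, given a satisfying assignment, select one true literal per clause. Put toll $-5$ on the selected branches and toll $0$ on the others. Let $\lambda(o)=-2$, let $\lambda(s)=2$ and $\lambda(t)=-2$ on the selected branches, and let $\lambda=0$ elsewhere. Every arc $(x,y)$ costs at least $\lambda(y)-\lambda(x)$; for a conflict arc, this holds because at most one of its ends is on a selected branch. Equality holds along the selected path. Thus there is no negative cycle, and this path is optimal.

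Finally, an output-polynomial algorithm would decide satisfiability: run it for the time allowed for one solution, and check whether it has stopped with a single output.
\end{proof}

\section{Conclusion}
The bilevel feasible paths of one commodity can be listed exactly, and in order of cost, within the time bound of Yen's algorithm for ordinary paths. With two or more commodities, the dependence on the number of solutions becomes quadratic, and this is optimal under SETH. With unrestricted tolls, no polynomial dependence is possible unless $\mathrm{P}=\mathrm{NP}$.

These results are worst-case bounds, and the effect of deadlines on benchmark instances remains to be measured. Our lower bound for two commodities uses cycles and distinct origins. Whether compositions can be listed with polynomial delay in acyclic networks, or when all commodities share their origin, is left for future work.

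\end{document}
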